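\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\VP}{\mathrm{VP}}
\newcommand{\fh}{\hat f}
\newcommand{\uh}{\hat u}
\newcommand{\ah}{\hat\alpha}
\newcommand{\xb}{\mathbf{x}}

\title{Piecewise Convex Splines:\\
Representation and Duality from One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of Riedel's representation and duality theorems
for robust smoothing splines with prescribed convexity change points. A
one-sided derivative at the minimizer gives a linear inequality. Applied to
test functions, this inequality is the differential equation. It also says
that an explicit point is feasible for the dual problem, and Young's
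inequality shows that this point is optimal. No description of the polar
cone, subdifferential calculus or general duality theorem is needed. The
existence argument also gives optimal change points in the case that Riedel
left as a conjecture.
\end{abstract}

\section{Introduction}

One often knows where a curve rises or bends before one knows its values. A
smoothing spline can be made to respect this information by requiring its
$\ell$-th derivative to alternate in sign at given change points. The fit
then minimizes a loss plus an $L_p$ penalty on the $m$-th derivative, subject
to infinitely many linear inequalities. To use the fit, one wants to know
which equation it solves and how to describe it by finitely many parameters.

For quadratic functionals, these questions were answered by Utreras \cite{U}
and by Micchelli and Utreras \cite{MU1,MU2}. Constrained $L_p$ interpolation
is treated in \cite{MSSW,BL}, and general penalized likelihoods in \cite{M}.
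Riedel \cite{R1} allows all $1<p<\infty$, all $\ell\le m$ and strictly convex
losses. His main result has two parts: a representation theorem
\cite[Theorem 4.1]{R1} and a duality theorem \cite[Theorem 6.1]{R1}. The first
is proved from a description of the polar cone, a subdifferential sum rule and
a result of \cite{U} on normal cones. The second is proved from the infimal
convolution formula and the duality theorem in \cite{AE}.

We prove both parts without these tools. The observation is that the dual
projection in \cite{R1} is an infimum over the functions $u$ that satisfy
\begin{equation}\label{adm}
\int_0^1 u\,v^{(m)}\ \ge\ \sum_{i=1}^N\alpha_iL_iv
\qquad\text{for every $v$ in the constraint cone,}
\end{equation}
where the $L_i$ are the measurements. There is no need to determine all such
$u$. One of them is enough, and differentiating at the minimizer supplies it.
The remaining ingredients are classical, and we credit them where they occur.

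Three points in the statements of \cite{R1} need correction: a sign, a growth
condition without which there is no minimizer, and the differentiability
required for strict convexity of the dual. We show in each case that the
correction is forced.

Section \ref{PRE} fixes notation. Sections \ref{REP} and \ref{DUAL} prove the
two theorems. Section \ref{GEN}, on which they do not depend, covers losses
that are not differentiable or have no minimum. In Section \ref{CP} the change
points are allowed to move.

\section{Preliminaries on Spaces, Cones and Transforms}\label{PRE}

Fix $m\ge1$, $0\le\ell\le m$, $1<p<\infty$, $q=p/(p-1)$ and $\lambda>0$. Let
$W=W_{m,p}[0,1]$ be the Sobolev space with norm
$\|f\|^p=\sum_{j<m}|f^{(j)}(0)|^p+\|f^{(m)}\|_p^p$, and let $\Pi$ be the
polynomials of degree less than $m$. Taylor's formula identifies $W$ with
$\R^m\times L_p$. Thus bounded sequences have weakly convergent subsequences,
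$\|f^{(m)}\|_p$ is weakly lower semicontinuous, and the dual of $W$ is
$W_{m,q}$ under the pairing
\[
\langle\!\langle g,f\rangle\!\rangle
=\sum_{j<m}g^{(j)}(0)f^{(j)}(0)+\int_0^1g^{(m)}f^{(m)} .
\]

For change points $0=x_0\le x_1\le\dots\le x_K\le x_{K+1}=1$, put
\[
V=V[\xb]=\{f\in W:\ (-1)^{k-1}f^{(\ell)}\ge0\ \text{on }[x_{k-1},x_k],\
1\le k\le K+1\}.
\]
Conditions on $\ell$-th derivatives are meant everywhere if $\ell<m$, when
these derivatives are continuous, and almost everywhere if $\ell=m$. The set
$V$ is a weakly closed convex cone, because it is defined by the signs of
bounded linear functionals: values of $f^{(\ell)}$ if $\ell<m$, and its
integrals over subintervals if $\ell=m$. We need only one more property, which
is immediate from the definition. For $c>0$,
\begin{equation}\label{dom}
f\in V,\quad v\in W,\quad |v^{(\ell)}|\le c\,|f^{(\ell)}|
\qquad\Longrightarrow\qquad cf\pm v\in V .
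\end{equation}

For convex $\rho:\R\to\R$, let $\rho^*(a)=\sup_r\{ar-\rho(r)\}$. Call $a$ a
\emph{slope} of $\rho$ at $r$ if this supremum is attained at $r$. For
differentiable $\rho$ this means $a=\rho'(r)$. The definition gives Young's
inequality:
\begin{equation}\label{young}
\rho(r)+\rho^*(a)-ar\ge0,\quad
\text{with equality exactly when $a$ is a slope at $r$.}
\end{equation}
The function $\frac\lambda p|w|^p$ has transform
$\frac{\lambda^{1-q}}q|u|^q$ and slope $\lambda|w|^{p-2}w$, read as $0$ at
$w=0$. The following fact is standard \cite[\S26]{Ro}.

\begin{lemma}\label{scalar}
Let $\rho:\R\to\R$ be strictly convex. If $a$ is a slope at $r$, then
$\rho^{*\prime}(a)=r$. If $\rho$ is differentiable, then $\rho^*$ is strictly
convex where it is finite.
\end{lemma}

\begin{proof}
The slopes fill an open interval $I$, and $\rho^*=\infty$ outside its closure.
Each $a\in I$ is a slope at just one point $r(a)$. The map $a\mapsto r(a)$ is
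nondecreasing and onto $\R$, hence continuous. By (\ref{young}),
$\rho^*(b)-\rho^*(a)$ lies between $(b-a)r(a)$ and $(b-a)r(b)$, so
$\rho^{*\prime}(a)=r(a)$. For differentiable $\rho$ this derivative is
strictly increasing.
\end{proof}

\section{Robust splines: Existence and Representation}\label{REP}

Let $L=(L_1,\dots,L_N):W\to\R^N$ be bounded and linear. We assume throughout
that $L$ separates polynomials, that is, $L$ is injective on $\Pi$. Let $h_i$
be the distribution obtained by restricting $L_i$ to test functions on
$(0,1)$. Given data $y\in\R^N$ and strictly convex continuous losses
$\rho_i:\R\to\R$, the problem is to minimize
\begin{equation}\label{primal}
\VP[f]=\frac\lambda p\int_0^1|f^{(m)}|^p+\sum_{i=1}^N\rho_i(y_i-L_if),
\qquad f\in V .
\end{equation}
The functional in \cite{R1} is printed with the residual $L_if-y_i$. Replacing
$\rho_i(r)$ by $\rho_i(-r)$ converts one form into the other, and converts
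(\ref{ode}) below into the equation printed there.

Strict convexity does not guarantee a minimizer. Take
\begin{equation}\label{ex}
m=N=1,\qquad \ell=K=0,\qquad Lf=f(0),\qquad y=0
\end{equation}
and $\rho(r)=e^r$. Then $\VP$ is positive and tends to $0$ along large
constants. The exact condition for existence is
\begin{equation}\label{G}
\sup_{t>0}\VP[tP]=\infty\qquad\text{for every nonzero }P\in V\cap\Pi .
\end{equation}
It holds whenever each $\rho_i$ has a minimum, for then $\rho_i(r)\to\infty$
as $|r|\to\infty$, and some $L_iP$ is nonzero. Part (a) below uses the direct
method \cite[Ch.~II]{ET} with the usual argument on recession directions
\cite[\S\S8, 27]{Ro}. Inequality (\ref{key}) is the classical first order
condition on a convex set \cite[Ch.~II]{ET}.

\begin{thm}[Representation]\label{rep}
\textup{(a)} Problem \textup{(\ref{primal})} has a minimizer $\fh$ if and only
if \textup{(\ref{G})} holds, and the minimizer is unique.

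\textup{(b)} Suppose that $\fh$ exists and the $\rho_i$ are differentiable. Put
\[
\uh=\lambda|\fh^{(m)}|^{p-2}\fh^{(m)}\in L_q,\qquad
\ah_i=\rho_i'(y_i-L_i\fh).
\]
On every open set $\Omega\subset(0,1)$ where $\fh^{(\ell)}\ne0$, we have, as
distributions,
\begin{equation}\label{ode}
(-1)^m\uh^{(m)}=\sum_{i=1}^N\ah_ih_i .
\end{equation}
\end{thm}

\begin{proof}
(a) By strict convexity of $|\cdot|^p$ and of the $\rho_i$, two minimizers
have the same $f^{(m)}$ and the same $Lf$. They coincide because $L$ is
injective on $\Pi$.

Assume (\ref{G}). We claim that $S=\{f\in V:\VP[f]\le\VP[0]\}$ is bounded.
Each $\rho_i$ lies above an affine function, so
$\|f^{(m)}\|_p^p\le C(1+\|f\|)$ on $S$. If $f_n\in S$ and $\|f_n\|\to\infty$,
then $g_n=f_n/\|f_n\|$ has $g_n^{(m)}\to0$ in $L_p$, since $p>1$. A
subsequence of $g_n$ therefore converges in norm to some $P\in V\cap\Pi$ with
$\|P\|=1$. For fixed $t>0$, convexity gives $\VP[tg_n]\le\VP[0]$ once
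$\|f_n\|\ge t$. Hence $\VP[tP]\le\VP[0]$ for all $t>0$, contrary to (\ref{G}).
Now a minimizing sequence in $S$ has a subsequence with a weak limit in $V$,
and this limit is a minimizer by lower semicontinuity.

If (\ref{G}) fails for $P$, then for any $f\in V$ the convex function
$t\mapsto\VP[f+tP]\le\frac12\VP[2f]+\frac12\VP[2tP]$ is bounded above on
$t\ge0$, hence nonincreasing. So $f$ cannot be the unique minimizer.

(b) Put $E(v)=\int_0^1\uh v^{(m)}-\ah\cdot Lv$. By dominated convergence,
$E(v)$ is the derivative of $\VP[\fh+tv]$ at $t=0$. The cone contains $\fh+tv$
for $v\in V$, $t\ge0$, and it contains $\fh+t\fh$ for $|t|\le1$. Therefore
\begin{equation}\label{key}
E(v)\ge0\quad\text{for all }v\in V,\qquad E(\fh)=0 .
\end{equation}
If $|v^{(\ell)}|\le c|\fh^{(\ell)}|$, then (\ref{dom}) gives
$\pm E(v)=E(c\fh\pm v)\ge0$, so $E(v)=0$.

Equation (\ref{ode}) says that $E(\varphi)=0$ for
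$\varphi\in C_c^\infty(\Omega)$. If $\ell<m$, then $|\fh^{(\ell)}|$ has a
positive minimum on the support of $\varphi$, and we may take $v=\varphi$. If
$\ell=m$, let $v_n$ be the $m$-fold integral from $0$ of
$\varphi^{(m)}\mathbf 1_{\{|\varphi^{(m)}|\le n|\fh^{(m)}|\}}$. Then
$E(v_n)=0$, and $v_n\to\varphi$ in $W$ by dominated convergence.
\end{proof}

\section{Constrained splines and the dual problem}\label{DUAL}

For $\alpha\in\R^N$, let $B\alpha\in W_{m,q}$ represent the functional
$\alpha\cdot L$, so that
$\langle\!\langle B\alpha,v\rangle\!\rangle=\alpha\cdot Lv$. Let $V^-$ be the
set of $g\in W_{m,q}$ with $\langle\!\langle g,v\rangle\!\rangle\le0$ for all
$v\in V$. The dual functional of \cite{R1} is
\begin{equation}\label{dual}
\VP^*[\alpha]=\frac{\lambda^{1-q}}q
\bigl\|[\mathbf P_{\xb}^*B\alpha]^{(m)}\bigr\|_q^q
+\sum_{i=1}^N\bigl(\rho_i^*(\alpha_i)-\alpha_iy_i\bigr),
\end{equation}
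where the dual projection enters through the definition
\begin{equation}\label{proj}
\bigl\|[\mathbf P_{\xb}^*g]^{(m)}\bigr\|_q^q=
\inf\bigl\{\|g^{(m)}-\tilde g^{(m)}\|_q^q:\ \tilde g\in V^-,\
\tilde g^{(j)}(0)=g^{(j)}(0)\ \text{for }j<m\bigr\}
\end{equation}
and $\inf\emptyset=\infty$.

The proof below writes the duality gap as a sum of nonnegative terms. This
device is familiar from a posteriori error estimation \cite{Re,BK}. It is also
standard, for unconstrained variational integrals, to read off the dual
solution from the Euler--Lagrange equation; see for example \cite{CKP}.

\begin{thm}[Duality]\label{dthm}
Suppose that $\fh$ exists and the $\rho_i$ are differentiable. Then $\VP^*$ is
strictly convex where it is finite, and $\min\VP^*=-\VP[\fh]$. Its unique
minimizer is $\ah$, and
\begin{equation}\label{cond}
\ah_i=\rho_i'(y_i-L_i\fh),\qquad y_i-L_i\fh=\rho_i^{*\prime}(\ah_i),
\qquad 1\le i\le N .
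\end{equation}
\end{thm}

\begin{proof}
Call $(\alpha,u)\in\R^N\times L_q$ \emph{admissible} if it satisfies
(\ref{adm}). In (\ref{proj}), take $g=B\alpha$ and use
$u=g^{(m)}-\tilde g^{(m)}$ as the variable. Since the initial values of $g$
and $\tilde g$ agree,
$\langle\!\langle\tilde g,v\rangle\!\rangle=\alpha\cdot Lv-\int_0^1uv^{(m)}$.
So $\tilde g\in V^-$ means precisely that $(\alpha,u)$ is admissible, and
$\VP^*[\alpha]$ is the infimum over such $u$ of
\[
D(\alpha,u)=\frac{\lambda^{1-q}}q\|u\|_q^q
+\sum_i\bigl(\rho_i^*(\alpha_i)-\alpha_iy_i\bigr).
\]
For $f\in V$ and $r=y-Lf$ we have the identity
\begin{equation}\label{gap}
\begin{aligned}
\VP[f]+D(\alpha,u)={}&\int_0^1\Bigl[\frac\lambda p|f^{(m)}|^p
+\frac{\lambda^{1-q}}q|u|^q-uf^{(m)}\Bigr]\\
&+\sum_i\bigl[\rho_i(r_i)+\rho_i^*(\alpha_i)-\alpha_ir_i\bigr]
+\Bigl[\int_0^1uf^{(m)}-\alpha\cdot Lf\Bigr].
\end{aligned}
\end{equation}
For an admissible pair every bracket is nonnegative, by (\ref{young}) and
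(\ref{adm}). Hence $\VP^*\ge-\VP[\fh]$. By (\ref{key}), the pair $(\ah,\uh)$
is admissible and makes the last bracket vanish at $f=\fh$. The other brackets
then vanish by the equality case of (\ref{young}). Hence
$\VP^*[\ah]=D(\ah,\uh)=-\VP[\fh]$.

The admissible pairs form a convex set, so the first term of (\ref{dual}) is
convex in $\alpha$. Lemma \ref{scalar} shows that the sum in (\ref{dual}) is
strictly convex, and it gives the second equation in (\ref{cond}).
\end{proof}

The linear independence of the $h_i$, assumed in \cite{R1} for (\ref{cond}),
is not needed. The residual in (\ref{cond}) has the opposite sign to the one
printed there. This change is forced: for even losses our primal and dual
functionals are both identical to those of \cite{R1}, and the theorem gives
$\ah_i=-\rho_i'(L_i\fh-y_i)$.

For $\ell=m$ we recover the positive part formula of \cite{MSSW} and
\cite[Corollary 6.2]{R1}. Let $\chi=(-1)^{k-1}$ on $(x_{k-1},x_k)$.

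\begin{cor}
Let $\ell=m$ and $g=B\alpha$. The infimum \textup{(\ref{proj})} is finite
exactly when $\alpha\cdot L$ vanishes on $\Pi$, and it is then attained only
at $u=\chi\,(\chi g^{(m)})_+$. In Theorem \ref{dthm},
$\uh=\chi\,(\chi(B\ah)^{(m)})_+$ almost everywhere.
\end{cor}

\begin{proof}
An element of $V$ has arbitrary initial values and an arbitrary $m$-th
derivative with $\chi v^{(m)}\ge0$. So (\ref{adm}) says that $\alpha\cdot L$
vanishes on $\Pi$ and that $\chi u\ge\chi g^{(m)}$ almost everywhere. Now
minimize $|u|$ pointwise. The last assertion follows from
$\VP^*[\ah]=D(\ah,\uh)$.
\end{proof}

\section{Losses with corners or without a minimum}\label{GEN}

The theorems of \cite{R1} refer to $\rho_i'$ and $\fh$, but their stated
hypothesis on the losses is only strict convexity and continuity. Under that
hypothesis alone the dual need not be strictly convex. In example (\ref{ex})
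with $\rho(r)=|r|+r^2$, the pair $(\alpha,0)$ is admissible for $\alpha\le0$
and $\rho^*=0$ on $[-1,1]$, so $\VP^*=0$ on $[-1,0]$. The other conclusions
survive. We only have to choose $\ah$, which we do by the standard device of
perturbing the data \cite[\S29]{Ro}.

\begin{thm}
Let the $\rho_i$ be any strictly convex functions on $\R$. Then
$\min\VP^*=-\inf_V\VP$. If $\fh$ exists, then \textup{(\ref{ode})} and
\textup{(\ref{cond})} hold for a minimizer $\ah$ of $\VP^*$, with $\rho_i'$
read as a slope of $\rho_i$.
\end{thm}

\begin{proof}
Let $\phi(z)$ be the infimum in (\ref{primal}) with data $z$ in place of $y$.
Identity (\ref{gap}) gives $\VP^*\ge-\phi(y)$, which settles the case
$\phi(y)=-\infty$. Otherwise, $\phi$ is convex, $\phi<\infty$ and
$2\phi(y)\le\phi(z)+\phi(2y-z)$, so $\phi$ is finite on $\R^N$. It therefore
has a supporting affine function, $\phi(z)\ge\phi(y)+\ah\cdot(z-y)$. Taking
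$z=Lf+r$ gives, for all $f\in V$ and $r\in\R^N$,
\begin{equation}\label{split}
\Bigl[\frac\lambda p\|f^{(m)}\|_p^p-\ah\cdot Lf\Bigr]
+\sum_i\bigl[\rho_i(r_i)-\ah_ir_i\bigr]\ \ge\ \phi(y)-\ah\cdot y .
\end{equation}

If $\fh$ exists, equality holds at $f=\fh$, $r=y-L\fh$, so each bracket is
minimized there. Thus $\ah_i$ is a slope of $\rho_i$ at $y_i-L_i\fh$, and
differentiating the first bracket gives (\ref{key}). The rest is as in
Sections \ref{REP} and \ref{DUAL}.

If there is no minimizer, we differentiate on the closure $\mathcal C$ of the
convex cone $\{(f^{(m)},\ah\cdot Lf):f\in V\}$ in $L_p\times\R$. Being closed
and convex, $\mathcal C$ is weakly closed. By (\ref{split}), on $\mathcal C$,
\[
F(w,s):=\frac\lambda p\|w\|_p^p-s\ \ge\
c:=\phi(y)-\ah\cdot y+\sum_i\rho_i^*(\ah_i).
\]
Since $F(w,s)=2F(w/2,s/2)+\frac\lambda p(1-2^{1-p})\|w\|_p^p$, minimizing
sequences are bounded, and $F$ has a minimum at some $(w,s)\in\mathcal C$. Put
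$u=\lambda|w|^{p-2}w$. The two variations used for (\ref{key}) show that
$(\ah,u)$ is admissible and that $s=\int_0^1uw$. So
$c\le F(w,s)=-\frac{\lambda^{1-q}}q\|u\|_q^q$, which says that
$D(\ah,u)\le-\phi(y)$.
\end{proof}

\section{Unknown change points}\label{CP}

The next theorem appears in \cite[Theorem 7.1]{R1} for $\ell=m$, with a
minimax argument, and is conjectured there for $\ell<m$. The companion paper
\cite{R2} states it for all $\ell$, but relies on a continuity property of the
dual that \cite{R1} reports as unproved. The primal problem avoids this issue.

\begin{thm}
Suppose that each $\rho_i$ has a minimum. For every $K$ and every
$\ell\le m$, the functional $\VP$ attains its infimum on
$U=\bigcup_{\xb}V[\xb]$, the union being over all choices of $K$ change
points.
\end{thm}

\begin{proof}
The cone $U$ satisfies (\ref{G}), and the existence proof in Theorem \ref{rep}
does not use convexity of the cone. So it suffices to show that the weak limit
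$f$ of a bounded sequence $f_n\in V[\xb_n]$ lies in $U$. Passing to a
subsequence, assume $\xb_n\to\xb$.

If $\ell=m$, each $[a,b]\subset(x_{k-1},x_k)$ eventually lies in the $k$-th
interval of $\xb_n$, so $(-1)^{k-1}\int_a^bf^{(m)}\ge0$. If $\ell<m$, each
$t\in[x_{k-1},x_k]$ is a limit of points $t_n$ in the $k$-th interval of
$\xb_n$, and
\[
|f_n^{(\ell)}(t_n)-f_n^{(\ell)}(t)|
\le\|f_n^{(\ell+1)}\|_p\,|t_n-t|^{1/q}\to0 ,
\]
so $(-1)^{k-1}f^{(\ell)}(t)\ge0$. In both cases $f\in V[\xb]$.
\end{proof}

The same proof applies to $-U$, so the initial sign may also be left free.

\section{Discussion}

Both theorems come from (\ref{key}). For the differential equation, the
implication (\ref{dom}) replaces the computation of polar and normal cones.
For duality, the explicit pair $(\ah,\uh)$ replaces the infimal convolution
formula and the abstract duality theorem. Sections \ref{REP} and \ref{DUAL}
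invoke no separation or multiplier theorem, so there is no constraint
qualification to check. By comparison, the more recent Karush--Kuhn--Tucker
treatment of monotone cubic splines \cite{MS} starts from a strictly feasible
function. Here none exists when $\ell<m$ and a change point is present, since
$f^{(\ell)}$ must vanish at that point.

We have not considered the smoothness of $\fh$ across the active set
\cite[Corollary 4.2]{R1} or the heuristic kernel halfwidth of
\cite[Section 5]{R1}. Neither is part of the two theorems or needed for them.

\end{document}
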